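# The sharp bias of data sparse regression with ϵ-insensitive losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sangnier, Fercoq and d'Alché-Buc (2017) bound the excess risk of regression with an ϵ-insensitive loss by an estimation term plus a bias $L\epsilon$. We determine the true size of this bias. Under their assumptions, we replace $L\epsilon$ by an explicit quantity that is optimal for every loss and every $\epsilon$. If the loss is smooth or the noise has a regular density, the bias is quadratic in $\epsilon$. This holds for every convex class, without any margin condition and without assuming a well-specified model. For Gaussian noise with covariance $\sigma^2I_p$, the worst-case bias is of order $L\min\{\epsilon,\sqrt p\,\epsilon^2/\sigma\}$. For joint regression of $p$ equispaced quantiles with conditional density at most $D$, it is of order $\min\{\sqrt p\,\epsilon,D\epsilon^2\}$.

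**Keywords:** ϵ-insensitive loss, Calibration inequality, Quantile regression, Operator-valued kernel.

## 1. Introduction

Support vector regression (SVR) discards the training points whose residues fall inside a tube of radius $\epsilon$ (Drucker et al., 1997). The predictor becomes cheaper to store and to evaluate, but it is no longer trained with the loss of interest. To choose $\epsilon$, one needs to know what this change of loss costs.

Sangnier et al. (2017) defined ϵ-insensitivity for general convex losses on $\mathbb R^p$, including those of joint quantile regression (QR) and expectile regression. For an $L$-Lipschitz loss, residues bounded by $M$ and a ball $\mathcal F$ of a reproducing kernel Hilbert space (RKHS), their Theorem 2 bounds the excess risk, with probability at least $1-\delta$, by

$$\eta_n+L\epsilon,\qquad\text{where}\quad \eta_n=2\sqrt2\,L\,\mathcal R_n(\mathcal F)+2LM\sqrt{\frac{\log(2/\delta)}{2n}}\tag{1}$$

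and $\mathcal R_n$ is the Rademacher average. They left sharper bounds for future work.

For scalar outputs, Xiang et al. (2012) and Hu and Yao (2017) obtained learning rates with a shrinking tube under noise conditions. The comparison of risks in this line of work is again linear in $\epsilon$ (Hu and Yao, 2017, Proposition 1 and Lemma 2). That proposition also shows that the minimizer over all measurable functions moves by at most $\epsilon$, which gives this minimizer a quadratic excess risk when the conditional risk is smooth. The argument is pointwise and one-dimensional, so it covers neither constrained classes nor vector outputs.

Later, Laforgue et al. (2020) extended ϵ-insensitive losses to infinite dimensional outputs. Their stability bounds compare the empirical and true risks for the modified loss, and so leave the bias aside. Mao et al. (2024) studied scalar ϵ-insensitive losses as surrogates for the squared loss under symmetric noise. To our knowledge, $L\epsilon$ has remained the best bound on the bias in the general setting of (1).

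Our starting point is that an ϵ-insensitive loss is jointly convex in the residue and in the radius. This yields a calibration inequality from which the first-order effect of the tube cancels (Section 3). We bound the remainder for smooth losses, for arbitrary losses under regular noise, and for multiple QR (Section 4). We deduce a bound that is never worse than (1), a second one of the form $(\sqrt{\eta_n}+\epsilon\sqrt\kappa)^2$, and fast rates (Section 5). Matching lower bounds on the bias follow (Section 6). Proofs are given in Appendix B.

## 2. Framework

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb 1$ for the all-ones vector, $\mathrm I$ for an indicator and $[p]=\{1,\dots,p\}$. For a convex function $\psi$, $\partial\psi$ is its subdifferential and $\psi^\star$ its conjugate. In one variable, $\psi'(s+)$ is its right derivative.

**General framework** A *loss* is a convex, $L$-Lipschitz function $\ell:\mathbb R^p\to\mathbb R$ whose unique minimizer is $0$, with $\ell(0)=0$. For $t\ge0$, let

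$$\ell_t(\xi)=\min_{\|r\|\le t}\ell(\xi-r)=\max_{\alpha\in\mathbb R^p}\big\{\langle\alpha,\xi\rangle-\ell^\star(\alpha)-t\|\alpha\|\big\}.\tag{2}$$

Both expressions for the insensitive loss come from Sangnier et al. (2017, Section 3 and Appendix B.1). The map $(t,\xi)\mapsto\ell_t(\xi)$ is jointly convex and $L$-Lipschitz in each variable.

Let $(X_i,Y_i)_{i\in[n]}$ be independent copies of $(X,Y)\in\mathcal X\times\mathbb R^p$, and let $\mathcal F$ be a convex class of functions from $\mathcal X$ to $\mathbb R^p$. The main example is an RKHS ball with a fixed intercept, $\{h+b:\|h\|_{\mathcal H}\le c\}$. We set

$$P_tf=\mathbb E\,\ell_t(Y-f(X)),\qquad \mathcal E_t(f)=P_tf-\min_{g\in\mathcal F}P_tg .$$

The target $f^\dagger$ minimizes $P_0$ over $\mathcal F$, so $\mathcal E_0$ is the excess risk of interest. For $\epsilon>0$, the estimator $\hat f_\epsilon$ is any solution to

$$\underset{f\in\mathcal F}{\text{minimize}}\ \ \frac1n\sum_{i=1}^n\ell_\epsilon(Y_i-f(X_i)).\tag{P1}$$

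The Rademacher average is $\mathcal R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\langle\omega_i,f(X_i)\rangle$, where the $\omega_i$ are independent and uniform on $\{-1,1\}^p$. We assume throughout that risks are finite, that their minimizers exist and that suprema are measurable.

## 3. The gap of an ϵ-insensitive loss and the associated calibration inequality

The term $L\epsilon$ in (1) is an upper bound on $\ell-\ell_\epsilon$. Only part of this difference affects the excess risk. For $t>0$, let $\alpha_t(\xi)$ be the element of least norm in $\partial\ell_t(\xi)$, and define the *gap* and its supremum by

$$G_t(\xi)=\ell(\xi)-\ell_t(\xi)-t\|\alpha_t(\xi)\|,\qquad B_\ell(t)=\sup_{\xi\in\mathbb R^p}G_t(\xi).$$

**Lemma 1 (Gap)** *Let $t>0$, let $r$ attain the minimum in (2), and put $z=\xi-r$ and $\alpha=\alpha_t(\xi)$. Then $\alpha\in\partial\ell(z)$, $\langle\alpha,r\rangle=t\|\alpha\|$, and*

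$$G_t(\xi)=\ell(\xi)-\ell(z)-\langle\alpha,\xi-z\rangle\in[0,Lt].$$

*Moreover, the right derivative of $t\mapsto\ell_t(\xi)$ is $-\|\alpha_t(\xi)\|$.*

Thus $G_t$ is a Bregman divergence between two points at distance at most $t$. Equivalently, it is the usual Fenchel–Young gap of $\ell$ at the dual variable of $\ell_t$. We say that the *quadratic gap condition* holds with constant $\kappa$ if

$$\forall f\in\mathcal F,\ \forall t>0:\qquad \mathbb E\,G_t(Y-f(X))\le\kappa t^2.\tag{Q}$$

**Proposition 2 (Calibration)** *Let $f\in\mathcal F$ and $\epsilon>0$.*

1. *If $\mathcal E_\epsilon(f)=0$, then $P_0f-P_0g\le\mathbb E\,G_\epsilon(Y-f(X))$ for every $g\in\mathcal F$.*
2. *If (Q) holds, then*
$$\sqrt{\mathcal E_0(f)}\le\sqrt{\mathcal E_\epsilon(f)}+\epsilon\sqrt\kappa .$$

The proof mixes $f^\dagger$ at radius $0$ with $f$ at a radius larger than $\epsilon$, which produces a competitor at radius $\epsilon$. It needs no curvature of the risk. Nietert and Kuhn (2026) have an inequality of similar shape for linear regression under Wasserstein perturbations of the distribution.

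## 4. Examples of quadratic gaps

### 4.1. Smooth losses

If $\nabla\ell$ is $\beta$-Lipschitz, Lemma 1 gives $B_\ell(t)\le\beta t^2/2$. Hence (Q) holds with $\kappa=\beta/2$ for every distribution. This covers the Huber loss. With bounded residues, the results of Section 5 also apply to least squares and expectile regression (Remark 1 in Appendix A).

### 4.2. Arbitrary losses under regular noise

Suppose that $\ell$ is positively homogeneous and that $L$ is its smallest Lipschitz constant. Maximizing $\ell$ over the sphere of radius $t$ shows that $B_\ell(t)=Lt$. Even so, regular noise makes the gap quadratic on average, whatever the loss.

**Proposition 3 (Regular noise)** *Suppose that, given $X=x$, $Y$ has a density bounded above by a function $\pi_x\in W^{1,1}(\mathbb R^p)$ with $\int\|\nabla\pi_x\|\le V$. Then (Q) holds with $\kappa=LV/2$. Furthermore:*

1. *if $Y=Y_0+\sigma Z$, with $Z$ standard Gaussian and independent of $(X,Y_0)$, one may take $\kappa=L\sqrt p/(2\sigma)$;*
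2. *if $p=1$ and the conditional density is at most $D$, one may take $\kappa=LD$.*

The idea is that (2) is the Hopf–Lax solution of $\partial_tu+\|\nabla u\|=0$ (Evans, 2010). Convex solutions of this equation satisfy $\partial_t^2u\le\Delta u$, and the Laplacian can be integrated by parts against the density.

### 4.3. Quantile regression

Let $\ell(\xi)=\sum_{j=1}^p\rho_{\tau_j}(\xi_j)$, where $\rho_\tau(y)=(\tau-\mathrm I_{y<0})y$ and $\tau_j\in(0,1)$. Its Lipschitz constant lies between $\sqrt p/2$ and $\sqrt p$. In *joint* QR (Sangnier et al., 2016), the output is $Y=y\mathbb 1$ for a scalar response $y$. For $p\ge2$, it has no density on $\mathbb R^p$, so a separate argument is needed. Define

$$m_j=\min(\tau_j,1-\tau_j),\qquad m^2=\sum_{j=1}^pm_j^2,\qquad \Lambda=\sum_{k=1}^p\frac1{k+m^2}.$$

**Proposition 4 (Pinball losses)** *Suppose that each coordinate of $Y$ has a conditional density given $X$ that is at most $D$.*

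1. *If $p=1$, then $G_t(\xi)\le\rho_\tau(\xi)\mathrm I_{|\xi|\le t}$, and (Q) holds with $\kappa=D/2$.*
2. *For any dependence between the coordinates, (Q) holds with $\kappa=6Dp/m^2$.*
3. *In joint QR, (Q) holds with $\kappa=30\Lambda D$.*

The pointwise inequality in the first item needs no assumption on $Y$. We always have $\Lambda\le\min\{1+\log p,\ \log(1+p/m^2)\}$. For equispaced levels $\tau_j=j/(p+1)$, the mean of the $m_j$ is at least $1/4$, so $m^2\ge p/16$ and $\Lambda<3$. The constant $\kappa$ is then bounded independently of the number of quantiles, whereas $L\epsilon$ grows like $\sqrt p$.

## 5. Statistical guarantees

In this section, we assume that at least one of the following holds almost surely:

$$\forall f\in\mathcal F:\ \|Y-f(X)\|\le M,\qquad\text{or}\qquad\forall f,g\in\mathcal F:\ \|f(X)-g(X)\|\le M.\tag{3}$$

The first is the assumption of Sangnier et al. (2017). The second holds for RKHS balls with a bounded kernel and allows unbounded outputs.

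**Theorem 5 (Generalization)** *Let $\delta\in(0,1]$ and let $\eta_n$ be as in (1). With probability at least $1-\delta$,*

$$\mathcal E_0(\hat f_\epsilon)\ \le\ \eta_n+\frac1n\sum_{i=1}^nG_\epsilon\big(Y_i-\hat f_\epsilon(X_i)\big)\ \le\ \eta_n+B_\ell(\epsilon).\tag{4}$$

*If (Q) holds, then on the same event*

$$\mathcal E_0(\hat f_\epsilon)\le\big(\sqrt{\eta_n}+\epsilon\sqrt\kappa\big)^2.\tag{5}$$

Since $B_\ell(\epsilon)\le L\epsilon$, Inequality (4) implies (1) with no further assumption. Its middle term depends only on the training residues. For SVR and single QR, that term is at most $L\epsilon$ times the fraction of training points in the closed tube.

Inequality (5) changes the order of the bias. When $\eta_n=O(n^{-1/2})$, this rate is preserved up to $\epsilon\asymp n^{-1/4}$, whereas (1) requires $\epsilon=O(n^{-1/2})$.

The estimation term can also be localized, in the manner of Bartlett et al. (2005) and Koltchinskii (2006). Let $\mathcal F_\eta=\{f\in\mathcal F:\mathcal E_0(f)\le4\eta\}$, and let $\operatorname{diam}\mathcal F_\eta$ be its diameter in $L^2$ of the law of $X$.

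**Theorem 6 (Fast rates)** *Assume (Q). Let $\eta\ge\kappa\epsilon^2$ satisfy*

$$4\sqrt2\,L\,\mathcal R_n(\mathcal F_\eta)+L\operatorname{diam}(\mathcal F_\eta)\sqrt{\frac{2\log(1/\delta)}n}+\frac{3LM\log(1/\delta)}n<\eta.\tag{6}$$

*Then $\mathcal E_0(\hat f_\epsilon)\le4\eta$ with probability at least $1-\delta$.*

Condition (6) is the usual fixed-point condition for the original loss and does not involve $\epsilon$. For example, take a scalar RKHS ball whose kernel is bounded and has eigenvalues $O(j^{-a})$ with $a>1$. Suppose that $\mathcal E_0(f)$ is at least a constant times $\|f-f^\dagger\|_{L^2}^2$. Then $\operatorname{diam}\mathcal F_\eta=O(\sqrt\eta)$ and $\mathcal R_n(\mathcal F_\eta)=O(\sqrt{\eta^{1-1/a}/n})$ (Bartlett et al., 2005, Section 6.3). At fixed confidence, the excess risk is therefore $O(n^{-a/(a+1)}+\epsilon^2)$.

## 6. Lower bounds

Let $\nu$ be a law on $\mathbb R^p$ with a finite mean. We call *$\nu$-problem* a problem in which:

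- $\mathcal X$ is finite;
- $Y=Z+y_0(X)\mathbb 1$ for a real function $y_0$, with $Z\sim\nu$ independent of $X$;
- $\mathcal F$ is an RKHS ball with a fixed intercept.

As in (1), the ball need not contain the best measurable predictor. Define $\operatorname{bias}(\ell,\nu,\epsilon)$ as the supremum of the numbers $a$ for which some $\nu$-problem has the following property: almost surely, for all large $n$, every solution to (P1) has excess risk at least $a$. Since $\eta_n\to0$ in each such problem, a bias term valid for all of them cannot be smaller than this quantity.

**Theorem 7 (Optimality)**

1. *For every loss $\ell$ and every $\epsilon>0$,*
$$\sup_\nu\operatorname{bias}(\ell,\nu,\epsilon)=B_\ell(\epsilon).$$
*The supremum is attained by the point mass at $0$, for which residues are bounded.*

2. *There is a universal constant $c>0$ such that, for all $p,L,\sigma,\epsilon$,*
$$cL\min\Big\{\epsilon,\frac{\sqrt p\,\epsilon^2}\sigma\Big\}\le\sup_{\ell}\operatorname{bias}\big(\ell,\mathcal N(0,\sigma^2I_p),\epsilon\big)\le L\min\Big\{\epsilon,\frac{\sqrt p\,\epsilon^2}{2\sigma}\Big\},$$
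*where the supremum runs over $L$-Lipschitz losses.*

3. *Let $\ell$ be a multiple pinball loss. Let $b_D(\epsilon)$ be the supremum of $\operatorname{bias}(\ell,\nu,\epsilon)$ over the laws $\nu$ of $\zeta\mathbb 1$, where the real variable $\zeta$ has density at most $D$. For all quantile levels and all $\epsilon\le1/(D\sqrt p)$,*
$$\tfrac1{800}\Lambda D\epsilon^2\le b_D(\epsilon)\le30\Lambda D\epsilon^2.$$
*For equispaced levels and all $\epsilon>0$,*
$$\tfrac1{16}\min\{\sqrt p\,\epsilon,D\epsilon^2\}\le b_D(\epsilon)\le\min\{\sqrt p\,\epsilon,90D\epsilon^2\}.$$

By the first item, $B_\ell(\epsilon)$ is the smallest function of $\ell$ and $\epsilon$ that can replace $L\epsilon$ in (1). In particular, a quadratic bound for pinball losses requires some assumption on the distribution. The second item shows that the factor $\sqrt p$ in Proposition 3 is necessary. Its proof uses a random polyhedral loss, in the spirit of the convex sets of large Gaussian perimeter built by Nazarov (2003). The third item shows that $\Lambda$ gives the right dependence on the levels, including a factor $\log p$ when all of them are extreme.

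## 7. Conclusion

We have identified the exact distribution-free bias of ϵ-insensitive regression for each loss. We have also shown that the bias is quadratic for smooth losses and under regular noise, with the optimal dependence on the output dimension for Gaussian noise and for joint QR. The lower bounds concern the bias alone and are worst cases over RKHS balls. Well-specified models may admit smaller biases, and the number of support vectors at a given radius is a separate question.

## Appendix A. Remarks

**Remark 1** The squared and expectile losses have a 1-Lipschitz gradient but are not Lipschitz. If residues are bounded by $M$, let $L$ be the maximum of $\|\nabla\ell\|$ on the ball of radius $M+\epsilon$. The infimal convolution of $\ell$ with $L\|\cdot\|$ is $L$-Lipschitz, has a 1-Lipschitz gradient and equals $\ell$ on that ball. Substituting it for $\ell$ changes neither (P1) nor $\mathcal E_0$. Theorems 5 and 6 therefore apply with $\kappa=1/2$.

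**Remark 2** Proposition 2 does not use (3), and its proof is unchanged if the same convex penalty is added to every $P_t$. It therefore applies to penalized risks over a whole RKHS with a free intercept, and to the output of any learning algorithm.

## Appendix B. Technical details

### B.1. Gap and calibration

**Proof (Lemma 1)** For all $z'$ and all $\|r'\|\le t$,

$$\ell(z')\ge\ell_t(z'+r')\ge\ell(z)+\langle\alpha,z'-z\rangle+\langle\alpha,r'-r\rangle .$$

Taking $r'=r$ gives $\alpha\in\partial\ell(z)$. Taking $z'=z$ gives $\langle\alpha,r\rangle=t\|\alpha\|$. The formula for $G_t$ and its nonnegativity follow. Also, $G_t\le\ell-\ell_t\le Lt$.

For $s>0$, we have $\ell_{t+s}(\xi)=\min_{\|v\|\le s}\ell_t(\xi-v)\ge\ell_t(\xi)-s\|\alpha\|$. If $\alpha=0$, this is an equality. Otherwise, minimality of $\alpha$ gives $\langle\alpha',\alpha\rangle\ge\|\alpha\|^2$ for all $\alpha'\in\partial\ell_t(\xi)$. The directional derivative of $\ell_t$ at $\xi$ along $-\alpha/\|\alpha\|$ is thus $-\|\alpha\|$. The choice $v=s\alpha/\|\alpha\|$ then matches the lower bound up to $o(s)$. ■

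**Proof (Proposition 2)** Put $S(t)=(P_0f-P_tf)/t$ and $\Gamma(t)=\mathbb E\,G_t(Y-f(X))$. The function $S$ is locally Lipschitz on $(0,\infty)$. By Lemma 1 and dominated convergence, $S'(t+)=-\Gamma(t)/t^2$.

Let $g\in\mathcal F$, $t>\epsilon$ and $\theta=1-\epsilon/t$. Since $\epsilon=\theta\cdot0+(1-\theta)t$, joint convexity gives

$$P_\epsilon f-\mathcal E_\epsilon(f)\le P_\epsilon\big(\theta g+(1-\theta)f\big)\le\theta P_0g+(1-\theta)P_tf .$$

Substituting $P_\epsilon f=P_0f-\epsilon S(\epsilon)$ and $(1-\theta)P_tf=(1-\theta)P_0f-\epsilon S(t)$, we obtain

$$P_0f-P_0g\le\frac t{t-\epsilon}\Big(\mathcal E_\epsilon(f)+\epsilon\big(S(\epsilon)-S(t)\big)\Big).$$

If $\mathcal E_\epsilon(f)=0$, the right-hand side tends to $\Gamma(\epsilon)$ as $t\downarrow\epsilon$. This proves the first item.

Under (Q), $S(\epsilon)-S(t)\le\kappa(t-\epsilon)$. With $g=f^\dagger$ and $t=\epsilon+s$, we get

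$$\mathcal E_0(f)\le\mathcal E_\epsilon(f)+\kappa\epsilon^2+\epsilon\Big(\frac{\mathcal E_\epsilon(f)}s+\kappa s\Big).$$

The infimum over $s>0$ is $(\sqrt{\mathcal E_\epsilon(f)}+\epsilon\sqrt\kappa)^2$. ■

### B.2. Quadratic gaps

**Proof (Proposition 3)** We show that every nonnegative $\pi\in W^{1,1}(\mathbb R^p)$ satisfies

$$\int G_t\,\pi\le\frac{Lt^2}2\int\|\nabla\pi\|.\tag{7}$$

Since $G_t$ is bounded, we may assume by approximation that $\pi$ is smooth and compactly supported.

*Smoothing.* For $\gamma>0$ and $t>0$, let $H(\alpha)=\sqrt{\|\alpha\|^2+\gamma^2}$ and

$$u(t,\xi)=\max_\alpha\Big\{\langle\alpha,\xi\rangle-\ell^\star(\alpha)-\frac\gamma2\|\alpha\|^2-tH(\alpha)\Big\}.$$

The domain of $\ell^\star$ lies in the ball of radius $L$, so $|u(t,\xi)-\ell_t(\xi)|\le\gamma L^2/2+\gamma t$. The maximizer $\alpha=\alpha(t,\xi)$ is unique and satisfies $\xi-\gamma\alpha-t\nabla H(\alpha)\in\partial\ell^\star(\alpha)$. Monotonicity of $\partial\ell^\star$ and of $\nabla H$, together with $\|\nabla H\|\le1$, gives

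$$\gamma\|\alpha(t,\xi)-\alpha(t',\xi')\|\le\|\xi-\xi'\|+|t-t'|.$$

Hence $u$ is convex and has Lipschitz first derivatives $\nabla u=\alpha$ and $\partial_tu=-H(\alpha)$.

*Second derivative in $t$.* Weak derivatives commute, so $\partial_t\alpha=-\nabla^2u\,\nabla H(\alpha)$ almost everywhere. Since $\nabla^2u$ is positive semi-definite, we have almost everywhere

$$\partial_t^2u=\langle\nabla H(\alpha),\nabla^2u\,\nabla H(\alpha)\rangle\le\Delta u .$$

Put $C=L\int\|\nabla\pi\|$. For almost every $t$,

$$\frac{d^2}{dt^2}\int u\,\pi\le\int\pi\,\Delta u=-\int\langle\nabla\pi,\alpha\rangle\le C.$$

Thus $t\mapsto\int u\pi-Ct^2/2$ is concave. Letting $\gamma\to0$ and writing $\Phi(t)=\int\ell_t\pi$, we find that $\Phi(t)-Ct^2/2$ is concave on $[0,\infty)$. Its tangent inequality at $t$, evaluated at $0$, reads

$$\Phi(0)-\Phi(t)+t\Phi'(t+)\le Ct^2/2.$$

By Lemma 1, this is (7).

*Consequences.* Condition on $X=x$ and apply (7) to $\pi_x(\cdot+f(x))$ to get $\kappa=LV/2$. The density of $\sigma Z$ satisfies $\int\|\nabla\pi\|=\mathbb E\|Z\|/\sigma\le\sqrt p/\sigma$, and convolution with a probability measure does not increase this integral. This gives the first item. For the second, take $\pi=D$ on $[-T,T]$, decreasing linearly to $0$ on each side. Then $\int|\pi'|=2D$, and letting $T\to\infty$ gives $D\int G_t\le LDt^2$. ■

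**Proof (Proposition 4)** For $\xi\in\mathbb R^p$, let $a_j=\tau_j$ if $\xi_j\ge0$ and $a_j=1-\tau_j$ otherwise. Then $m_j\le a_j\le1$ and $\ell(\xi)=\sum_ja_j|\xi_j|$.

*A pointwise bound.* Let $\alpha,r,z$ be as in Lemma 1. Put $h=t/\|\alpha\|\in(0,\infty]$ and $J=\{j:|\xi_j|\le a_jh\}$. We claim that

$$\sum_{i=1}^p\min(|\xi_i|,a_ih)^2\le t^2,\qquad G_t(\xi)\le\sum_{j\in J}a_j|\xi_j|.\tag{8}$$

By homogeneity, $\ell(z)=\langle\alpha,z\rangle$, so $G_t(\xi)=\sum_j(a_j|\xi_j|-\alpha_j\xi_j)$. If $\alpha=0$, then $z=0$ and $\|\xi\|\le t$, which gives (8). Otherwise $r=h\alpha$, and each coordinate falls into one of two cases.

- If $z_j\ne0$, then $\alpha_j$ is the slope of $\rho_{\tau_j}$ at $z_j$, and $\xi_j=z_j+h\alpha_j$ has the sign of $z_j$. Hence $|\xi_j|>a_jh=|r_j|$, and the $j$-th term of $G_t$ vanishes.
- If $z_j=0$, then $\xi_j=r_j=h\alpha_j$ with $|\alpha_j|\le a_j$. Hence $j\in J$ and $\alpha_j\xi_j\ge0$.

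In both cases $|r_j|=\min(|\xi_j|,a_jh)$, so (8) holds. For $p=1$, it gives $G_t(\xi)\le\rho_\tau(\xi)\mathrm I_{|\xi|\le t}$. The integral of the right-hand side is $t^2/2$, which proves the first item.

*A weighted bound.* From now on, condition on $X$ and let $\xi=Y-f(X)$. Put $h_0=2t/m$ and $W=\{h>h_0\}$. On $W$, (8) gives $\sum_im_i^2\,\mathrm I_{|\xi_i|>m_ih_0}\le t^2/h_0^2=m^2/4$. By Markov's inequality and $m_i\le1/2$,

$$\mathbb P(W)\le\frac4{3m^2}\sum_im_i^2\,\mathbb P(|\xi_i|\le m_ih_0)\le\frac43Dh_0=\frac{8Dt}{3m}.$$

Fix deterministic weights $w\in(0,1]^p$ and let $J_w=\{j\in J:a_j\le w_j\}$. By (8) and the Cauchy–Schwarz inequality, $\sum_{j\in J_w}a_j|\xi_j|\le\|w\|t$. Outside $W$, the $j$-th term is at most $w_j|\xi_j|\mathrm I_{|\xi_j|\le w_jh_0}$, whose expectation is at most $Dw_j^3h_0^2$. Therefore

$$\mathbb E\sum_{j\in J_w}a_j|\xi_j|\le Dt^2\Big(\frac{4\|w\|^2}{m^2}+\frac{8\|w\|}{3m}\Big).\tag{9}$$

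Taking $w=\mathbb 1$ and using $m^2\le p/4$ proves the second item.

*Joint QR.* Now $\xi=y\mathbb 1-q$ with $q=f(X)$ fixed. Split the indices into $U=\{j:\tau_j\ge1/2\}$ and its complement. Order $U$ by increasing $q_j$ and the complement by decreasing $q_j$. Let $k_j\ge1$ be the rank of $j$ within its group.

Set $w_j=1$ if $k_j\le m^2$, and $w_j=m_j$ otherwise. Then $\|w\|^2\le3m^2$, so the right-hand side of (9) is at most $17Dt^2$.

Let $j\in J\setminus J_w$. Then $k_j>m^2$ and $a_j>m_j$. It follows that $\xi_j\ge0$ if $j\in U$, and $\xi_j<0$ otherwise. Every index $i$ of the same group with $k_i\le k_j$ then has $|\xi_i|\ge|\xi_j|$ and $a_i\ge1/2$. Since $j\in J$, we also have $h\ge|\xi_j|$. Hence (8) gives $k_j\xi_j^2/4\le t^2$.

Thus $\xi_j$ lies on a prescribed side of $0$, within distance $2t/\sqrt{k_j}$. The expected contribution of index $j$ to the sum over $J\setminus J_w$ is therefore at most $2Dt^2/k_j$. Summing over both groups,

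$$\mathbb E\,G_t(\xi)\le17Dt^2+4Dt^2\sum_{m^2<k\le p}\frac1k\le(17+8\Lambda)Dt^2 .$$

Finally, $\Lambda\ge p/(p+m^2)\ge4/5$, so $17+8\Lambda\le30\Lambda$. ■

### B.3. Generalization

We use two published inequalities.

- **Vector contraction** (Maurer, 2016). If the $\psi_i:\mathbb R^p\to\mathbb R$ are $L$-Lipschitz and the $s_i$ are independent uniform signs, then $\mathbb E\sup_f\sum_is_i\psi_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_i\langle\omega_i,f(x_i)\rangle$.
- **Concentration** (Bousquet, 2002). Let $S$ be the supremum of the empirical means of a class of centered functions, bounded in absolute value by $b$ and with variances at most $v^2$. With probability at least $1-\delta$,
$$S\le2\mathbb ES+v\sqrt{2\log(1/\delta)/n}+4b\log(1/\delta)/(3n).$$

For $t\in\{0,\epsilon\}$, let $f_t$ minimize $P_t$ over $\mathcal F$, with $f_0=f^\dagger$, and let $P_{n,t}$ be the empirical counterpart of $P_t$. For $\mathcal C\subset\mathcal F$, put

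$$S_t(\mathcal C)=\sup_{f\in\mathcal C}\big\{(P_tf-P_tf_t)-(P_{n,t}f-P_{n,t}f_t)\big\}.$$

Symmetrization and vector contraction give $\mathbb ES_t(\mathcal C)\le2\sqrt2L\mathcal R_n(\mathcal C)$. Under either assumption in (3), we have $|\ell_t(Y-f(X))-\ell_t(Y-f_t(X))|\le LM$.

**Proof (Theorem 5)** Changing one observation changes $S_t(\mathcal F)$ by at most $2LM/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ we have both $S_0(\mathcal F)\le\eta_n$ and $S_\epsilon(\mathcal F)\le\eta_n$.

The first bound gives $\mathcal E_0(\hat f_\epsilon)\le\eta_n+P_{n,0}\hat f_\epsilon-P_{n,0}f^\dagger$. The first item of Proposition 2, applied to the empirical distribution, yields (4).

The second bound and the optimality of $\hat f_\epsilon$ give $\mathcal E_\epsilon(\hat f_\epsilon)\le\eta_n$. The second item of Proposition 2 yields (5). ■

**Proof (Theorem 6)** Let $\mathcal C=\{f\in\mathcal F:\mathcal E_\epsilon(f)\le\eta\}$. It contains $f_\epsilon$. Since $\eta\ge\kappa\epsilon^2$, Proposition 2 gives $\mathcal C\subset\mathcal F_\eta$. Apply the concentration inequality with $b=2LM$ and $v=L\operatorname{diam}\mathcal F_\eta$. By (6), $S_\epsilon(\mathcal C)<\eta$ with probability at least $1-\delta$.

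On this event, suppose that $\hat f_\epsilon\notin\mathcal C$. By continuity, some $f$ on the segment from $f_\epsilon$ to $\hat f_\epsilon$ has $\mathcal E_\epsilon(f)=\eta$. By convexity, $P_{n,\epsilon}f\le P_{n,\epsilon}f_\epsilon$. Hence $S_\epsilon(\mathcal C)\ge\eta$, a contradiction. So $\hat f_\epsilon\in\mathcal C\subset\mathcal F_\eta$. ■

### B.4. Lower bounds

The following lemma reduces the lower bounds to computations along a line.

**Lemma 8 (Tilting)** *Let $Z\sim\nu$ and $u,e\in\mathbb R^p$, and put $\varphi_t(s)=\mathbb E\,\ell_t(Z+u+se)$. Then*

$$\operatorname{bias}(\ell,\nu,\epsilon)\ge\varphi_0(0)-\varphi_0(1)+\varphi_\epsilon'(0+).\tag{10}$$

*Suppose also that all slopes of $\varphi_0$ lie in an interval of length $w>0$. For $s_1<s_2$, let $\Delta=(\varphi_0-\varphi_\epsilon)(s_1)-(\varphi_0-\varphi_\epsilon)(s_2)$. Then*

$$\operatorname{bias}(\ell,\nu,\epsilon)\ge\frac{\Delta^2}{2w(s_2-s_1)}.\tag{11}$$

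**Proof** We may assume $e\ne0$. Let $b=-u-e/2$ and $\chi_t(y)=\mathbb E\,\ell_t(Z-b+y\mathbb 1)$. This convex function differs from $\ell(y\mathbb 1)$ by a bounded amount. As $y\to\infty$, its slopes therefore tend to $\lambda=\lim_{y\to\infty}\ell(y\mathbb 1)/y>0$, for both $t=0$ and $t=\epsilon$.

Put $a=\varphi_\epsilon'(0+)$, fix $\gamma\in(0,1)$, and define $A$ by $\gamma A\lambda=(1-\gamma)(\gamma-a)$. Let $X\in\{0,1\}$ with $\mathbb P(X=1)=\gamma$, and let $Y=Z+TX\mathbb 1$. Set $g(0)=-e$ and $g(1)=-A\mathbb 1$. For the kernel $K(x,x')=g(x)g(x')^\top$, the ball of radius $1/2$ with intercept $b$ consists of the functions $f^{(s)}=b+(s-\frac12)g$ with $s\in[0,1]$. Their risks are

$$P_tf^{(s)}=(1-\gamma)\varphi_t(s)+\gamma\chi_t\big(T+A(s-\tfrac12)\big).$$

For $T$ large and $t\in\{0,\epsilon\}$, all slopes of the last term on $[0,1]$ are within $(1-\gamma)\gamma/2$ of $(1-\gamma)(\gamma-a)$. In particular, $s\mapsto P_\epsilon f^{(s)}$ has a positive right derivative at $0$. By the strong law of large numbers, almost surely the same holds for the empirical risk for all large $n$. Then $f^{(0)}$ is the unique solution to (P1), and

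$$\mathcal E_0(f^{(0)})\ge P_0f^{(0)}-P_0f^{(1)}\ge(1-\gamma)\big(\varphi_0(0)-\varphi_0(1)+a-2\gamma\big).$$

Letting $\gamma\to0$ proves (10).

Next, apply (10) to $(u+se,ve)$ with $v\in\mathbb R$. For almost every $s$, the bias is at least $\varphi_0(s)-\varphi_0(s+v)+v\varphi_\epsilon'(s)$. Integration over $[s_1,s_2]$ gives

$$(s_2-s_1)\operatorname{bias}(\ell,\nu,\epsilon)\ge v\big(\varphi_\epsilon(s_2)-\varphi_\epsilon(s_1)\big)-\int_0^v\big(\varphi_0(s_2+y)-\varphi_0(s_1+y)\big)\,dy .$$

The integrand is $w$-Lipschitz in $y$, so the right-hand side is at least $v\Delta-wv^2/2$. The choice $v=\Delta/w$ proves (11). ■

Since a directional derivative dominates the inner product with any subgradient, (10) implies

$$\operatorname{bias}(\ell,\nu,\epsilon)\ge\mathbb E\big[\ell(\xi)-\ell(\xi+e)+\langle\alpha_\epsilon(\xi),e\rangle\big],\qquad\xi=Z+u.\tag{12}$$

**Proof (Theorem 7)** In a $\nu$-problem, the second assumption in (3) holds and $\eta_n\to0$ for fixed $\delta$. All the upper bounds therefore follow from Theorem 5, Lemma 1 and Propositions 3 and 4. We prove the lower bounds.

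**First item.** Let $Z=0$. For any $\xi$, take $u=\xi$ and $e=-r$, with $r$ as in Lemma 1. The right-hand side of (12) is then $G_\epsilon(\xi)$. Take the supremum over $\xi$.

**Second item.** By rescaling, we may assume $\sigma=1$, and it suffices to construct 2-Lipschitz losses.

*A one-dimensional construction.* Let $\ell(\xi)=\max(\xi_1,0)+\theta\|\xi\|$, let $u=0$ and let $e$ be the first basis vector. As $\theta\downarrow0$, $(\varphi_0-\varphi_\epsilon)(s)$ tends to

$$\mathbb E\big[\max(Z_1+s,0)-\max(Z_1+s-\epsilon,0)\big].$$

This is at most $0.16\epsilon$ at $s=-1$ and at least $0.84\epsilon$ at $s=\epsilon+1$. For small $\theta$, (11) applies with $|\Delta|\ge\epsilon/2$ and $w=2$. It gives a bias of at least

$$\frac{\epsilon^2}{16(\epsilon+2)}.\tag{13}$$

*Two close convex functions with different slopes.* Let $a_1,\dots,a_N\sim\mathcal N(0,I_d/d)$ and $x\sim\mathcal N(0,I_d)$ be independent, with $N=\lceil\exp(c_0d)\rceil$. By chi-square concentration and a union bound, we can fix $c_0\in(0,1/100]$ so that all the $\|a_i\|$ lie in $[0.9,1.1]$ with probability tending to $1$ as $d\to\infty$.

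Let $\mu$ be the upper $1/N$-quantile of the standard Gaussian law. Then $\mu\sim\sqrt{2c_0d}$. Define

$$F_1(x)=\max_{i\le N}\langle a_i,x\rangle,\qquad F_2(x)=\mu\|x\|/\sqrt d .$$

For large $d$, $F_2$ is $0.2$-Lipschitz.

Given $x$, we have $\langle a_i,x\rangle=g_i\|x\|/\sqrt d$ with independent standard Gaussians $g_i$. The two largest values of $\mu(g_i-\mu)$ converge jointly in law to the two highest points of a Poisson process with intensity $\exp(-y)\,dy$ (Leadbetter et al., 1983, Chapters 1 and 2). These points are almost surely finite and distinct. Also, $\|x\|/\sqrt d\to1$ in probability.

Hence there are universal constants $c_1,C_1,d_0>0$ such that, for $d\ge d_0$, the following hold together with probability at least $0.95$:

- all the $\|a_i\|$ lie in $[0.9,1.1]$;
- the largest $\langle a_i,x\rangle$ exceeds all the others by at least $c_1/\sqrt d$;
- $|F_1(x)-F_2(x)|\le C_1/\sqrt d$.

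By Fubini's theorem, we can fix vectors $a_i$ with the first property such that the other two hold for all $x$ in a set $E$ of Gaussian measure at least $0.95$.

*The effect of the tube.* Assume $d_0\le d\le p-1$ and $\epsilon\le c_1/(3\sqrt d)$. Put $s_\pm=\pm(c_1+C_1)/\sqrt d$ and

$$\psi^s=\max(F_1+s,F_2),\qquad \Psi(s)=\mathbb E\Big[\psi^s(x)-\min_{\|r\|\le\epsilon}\psi^s(x-r)\Big].$$

The integrand always lies in $[0,1.1\epsilon]$.

Let $x\in E$. On the ball of radius $\epsilon$ around $x$, differences between the linear forms change by at most $2.2\epsilon$, and $F_1-F_2$ changes by at most $1.3\epsilon$. Both amounts are less than $c_1/\sqrt d$. On that ball, $\psi^{s_+}$ is therefore affine with a gradient of norm at least $0.9$, while $\psi^{s_-}=F_2$. Consequently,

$$\Psi(s_+)-\Psi(s_-)\ge0.95\cdot0.9\,\epsilon-(0.2+0.05\cdot1.1)\,\epsilon=0.6\,\epsilon .$$

*The loss.* Write $x$ for the first $d$ coordinates of $\xi\in\mathbb R^p$, and set

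$$\ell(\xi)=\max\big(F_1(x)+\theta\xi_{d+1},F_2(x)\big)+\theta^2\|\xi\|.$$

For small $\theta>0$, this function is convex, 2-Lipschitz and nonnegative, and it vanishes only at $0$. Let $u=0$, and let $e$ be the $(d+1)$-th basis vector divided by $\theta$. Then

$$|\ell(\xi+se)-\psi^s(x)|\le(\theta+\theta^2)\|\xi\|+\theta|s|,$$

so $(\varphi_0-\varphi_\epsilon)(s)\to\Psi(s)$ as $\theta\downarrow0$. The slopes of $\varphi_0$ lie in $[-\theta,1+\theta]$. For small $\theta$, (11) applies with $|\Delta|\ge\epsilon/2$ and $w=2$. It gives a bias of at least

$$\frac{\sqrt d\,\epsilon^2}{32(c_1+C_1)}.\tag{14}$$

Finally, take $d=\min\{p-1,\lfloor c_1^2/(9\epsilon^2)\rfloor\}$. If $d\ge d_0$, then (14) is at least a universal multiple of $\min\{\epsilon,\sqrt p\,\epsilon^2\}$. Otherwise, $p$ is bounded above or $\epsilon$ is bounded below by a universal constant, and (13) gives the same conclusion.

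**Third item.** After changing signs and permuting coordinates, we may assume that $\tau_1\le\dots\le\tau_p$ and that $U=\{j:\tau_j\ge1/2\}$ has at least $p/2$ elements.

*Arbitrary levels.* Let $\epsilon\le1/(D\sqrt p)$, and put $q_j=5j\epsilon$ for $j\in[p]$. If $j$ is the $k$-th element of $U$, set

$$w_j=\frac\epsilon{5\sqrt{k+m^2}},\qquad I_j=q_j+[w_j/2,w_j].$$

Give $\zeta$ density $D$ on these intervals. Their total mass is at most $D\epsilon\sqrt p/5<1$. Place the remaining mass, with density $D$, on an interval to the right of $5(p+1)\epsilon$. In (12), take $u=-q$, and take $e_j=-w_j/2$ for $j\in U$ and $e_j=0$ otherwise. Write $\alpha=\alpha_\epsilon(\xi)$.

A coordinate $i$ with $|\xi_i|>\epsilon$ contributes nothing to the integrand of (12). Indeed, by Lemma 1, $\alpha_i$ is the slope of $\rho_{\tau_i}$ at $\xi_i$, and $\rho_{\tau_i}$ is linear between $\xi_i$ and $\xi_i+e_i$. The integrand thus vanishes when $\zeta$ lies outside the intervals $I_j$. For $\zeta\in I_j$, it equals $(\tau_j-\alpha_j)w_j/2$.

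For $\zeta\in I_j$, the ordering of the levels gives

$$\|\alpha\|^2\le1+\sum_{i<j}\tau_i^2+\sum_{i>j}(1-\tau_i)^2\le k+m^2 .$$

If $\alpha_j>0$, then $z_j\ge0$ in Lemma 1, and so

$$w_j\ge\xi_j\ge r_j=\frac{\epsilon\alpha_j}{\|\alpha\|}\ge5w_j\alpha_j .$$

In all cases $\alpha_j\le1/5$, so the integrand is at least $w_j/8$ on $I_j$. Therefore

$$b_D(\epsilon)\ge\frac D{16}\sum_{j\in U}w_j^2=\frac{D\epsilon^2}{400}\sum_{k=1}^{|U|}\frac1{k+m^2}\ge\frac{\Lambda D\epsilon^2}{800}.$$

*Arbitrary radii.* Let $w=\epsilon/\sqrt p$. Put $v_j=1$ for $j\in U$ and $v_j=-1$ otherwise. Spread the mass $\min(1,Dw/2)$ of $\zeta$ uniformly on $[-w/4,w/4]$. Place any remaining mass, with density $D$, on an interval to the right of $5\epsilon$. Take $u=wv/2$ and $e=-wv/4$.

As before, the distant mass contributes nothing to (12). When $|\zeta|\le w/4$, every $v_j\xi_j$ lies in $[w/4,3w/4]$. Then $\|\xi\|<\epsilon$, so $\alpha_\epsilon(\xi)=0$, and $\ell(\xi)-\ell(\xi+e)\ge pw/8$. Hence, for any levels and in particular for equispaced ones,

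$$b_D(\epsilon)\ge\frac{pw}8\min\Big(1,\frac{Dw}2\Big)\ge\frac1{16}\min\{\sqrt p\,\epsilon,D\epsilon^2\}.\qquad\blacksquare$$
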